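# A short proof of local attraction to critical solutions for piecewise Newton-type methods under 2-regularity

Claude

*Autonomous unpublished manuscript*

**Abstract** Newton-type methods are known to be attracted to singular solutions that satisfy a 2-regularity condition in a null direction of the Jacobian. Fischer, Izmailov, and Jelitte extended this property to perturbed Newton methods for piecewise smooth equations whose relevant selections are 2-regular and have a common null space. Their argument rests on an earlier analysis of the smooth case. This note gives a short self-contained proof of their theorem, including the smooth case. The error of the $k$-th iterate is multiplied by $2^k$, and one identity shows that the increments of the resulting sequence are bounded by a geometric series. The assumptions are unchanged, except that one projector in the conditions on the perturbations is corrected; an example shows that the theorem is false with the printed one.

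**Keywords** Piecewise smooth equation · Perturbed Newton method · Singular solution · Critical solution · 2-regularity

**Mathematics Subject Classification** 49J52 · 65H10 · 65K15

## 1 Introduction

It has been known since [1, 5, 11] that Newton's method can converge to a singular solution of a smooth equation, with the linear rate $1/2$, from starting points near a suitable null direction of the Jacobian.

In [7], convergence of this kind was established under 2-regularity for a class of perturbed Newton methods, and was related to the critical solutions of [8]. Constrained equations were considered in [4], and equations with strongly semismooth derivatives in [3, 10]. The extension to piecewise smooth equations is [2, Theorem 1]. Its proof identifies the selections that can be active near the given direction, and then refers to [7, Lemma 1 and Theorem 1] for the analysis of the iterates.

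The earlier proofs known to us have two substantial parts. First, the iteration system is split into two blocks and solved by elimination, that is, by a Lyapunov–Schmidt reduction or a Schur complement. Second, an induction follows both the length and the direction of the error, each of which enters the estimates for the other.

The purpose of this note is to prove [2, Theorem 1], with the correction explained in Example 1, without either part. Instead of normalizing the error by its own length, we divide it by the prescribed number $t_k=2^{-k}t_0$. In the new variable, the quadratic terms of the iteration equation cancel. After one scaling, the matrix of this equation is close to a nonsingular matrix that depends only on the selection, so no elimination is needed. The induction becomes the summation of a geometric series, and switching between selections needs no further attention. Only elementary calculus and linear algebra are used.

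Several ingredients are not new. The estimates for a single step are, in substance, those of [7, Lemma 1], with prototypes in [1, 5, 11]. The matrix in (4) below and the associated scaling are standard in the theory of 2-regularity; see, e.g., [9]. The increment of our new variable is a multiple of the error of the doubled Newton step, which is used for acceleration in [6]. Proposition 1 is a version of [2, Proposition 1], with a different proof. The contribution is the argument that combines these ingredients.

Section 2.1 fixes the setting, and Sect. 2.2 introduces the new variables and identifies the active selections. The theorem is stated and proved in Sect. 2.3. Section 3 shows that the same proof applies in the presence of constraints. The result on linesearch in [2, Theorem 2] is not considered here.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced operator norm, and $\mathcal I$ is the identity matrix. For a bilinear mapping $B$, we write $B[x]$ for the matrix of $y\mapsto B[x,y]$.

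## 2 Piecewise Newton-type methods

### 2.1 Problem setting and preliminaries

Let $\bar u$ be a solution of

$$\Phi(u)=0, \tag{1}$$

where $\Phi:\mathbb R^p\to\mathbb R^p$ is *piecewise smooth*. This means that $\Phi$ is continuous and that, for some continuously differentiable *selections* $\Phi^1,\dots,\Phi^q:\mathbb R^p\to\mathbb R^p$, the set

$$\mathcal A(u):=\{j\mid \Phi^j(u)=\Phi(u)\}$$

is nonempty for every $u$. Choose $j(u)\in\mathcal A(u)$ arbitrarily for each $u$, and put

$$G(u):=(\Phi^{j(u)})'(u). \tag{2}$$

Given perturbation terms $\Omega:\mathbb R^p\to\mathbb R^{p\times p}$ and $\omega:\mathbb R^p\to\mathbb R^p$, the *perturbed piecewise Newton method* determines $u^{k+1}$ from

$$\Phi(u^k)+\bigl(G(u^k)+\Omega(u^k)\bigr)(u^{k+1}-u^k)=\omega(u^k). \tag{3}$$

Set $A_j:=(\Phi^j)'(\bar u)$, and let $\Pi_j$ be the orthogonal projector onto $(\operatorname{im}A_j)^\perp$. Suppose that $B_j:=(\Phi^j)''(\bar u)$ exists. Then $\Phi^j$ is called *2-regular* at $\bar u$ in a direction $\bar v$ if no nonzero $v\in\ker A_j$ satisfies $B_j[\bar v,v]\in\operatorname{im}A_j$. Equivalently, the matrix

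$$L_j:=A_j+\Pi_jB_j[\bar v] \tag{4}$$

is nonsingular. Indeed, the two summands have orthogonal ranges, so $L_jv=0$ exactly when $A_jv=0$ and $\Pi_jB_j[\bar v,v]=0$.

### 2.2 Key construction

Fix a unit vector $\bar v\in\mathbb R^p$, and define

$$\mathcal A(\bar u,\bar v):=\{j\in\mathcal A(\bar u)\mid A_j\bar v=0\},$$

$$K_{\varepsilon,\delta}:=\Bigl\{u\;\Big|\;0<\|u-\bar u\|\le\varepsilon,\ \Bigl\|\frac{u-\bar u}{\|u-\bar u\|}-\bar v\Bigr\|\le\delta\Bigr\}.$$

We will write points as $u=\bar u+tz$, without requiring $\|z\|=1$. The pair $(t,z)$ will range over the convex set

$$T_\rho:=\{(t,z)\in\mathbb R\times\mathbb R^p\mid 0<t\le\rho,\ \|z-\bar v\|\le\rho\}.$$

**Proposition 1** *Let $\Phi$ be piecewise smooth, let $\bar u$ solve (1), and assume that $\Phi'(\bar u;\bar v)=0$, that is,*

$$\Phi(\bar u+t\bar v)=o(t)\quad\text{as }t\to0+. \tag{5}$$

*If $\rho>0$ is small enough, then $\mathcal A(\bar u+tz)\subset\mathcal A(\bar u,\bar v)$ for all $(t,z)\in T_\rho$.*

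*Proof* Take $\gamma>0$ smaller than all nonzero numbers among $\|A_j\bar v\|$, $j\in\mathcal A(\bar u)$. For $j\in\mathcal A(\bar u)$, the quotient $\|\Phi^j(\bar u+tz)\|/t$ tends to $\|A_j\bar v\|$ as $t\to0+$ and $z\to\bar v$. Hence, on $T_\rho$ with small $\rho$, it is less than $\gamma$ if $j\in\mathcal A(\bar u,\bar v)$, and greater than $\gamma$ otherwise. By continuity, no index outside $\mathcal A(\bar u)$ is active near $\bar u$.

Thus the continuous function $\|\Phi(\bar u+tz)\|/t$ omits the value $\gamma$ on the connected set $T_\rho$. By (5), it is less than $\gamma$ somewhere on this set, and hence everywhere. Therefore all active indices belong to $\mathcal A(\bar u,\bar v)$. □

### 2.3 Attraction to critical solutions

For the subspace $\mathcal N$ in the theorem below, we write $u=u_1+u_2$ with $u_1\in\mathcal N^\perp$ and $u_2\in\mathcal N$.

**Theorem 1** *Let $\Phi$ be piecewise smooth, let $\bar u$ solve (1), let $\|\bar v\|=1$, and let $G$ be given by (2). Assume the following.*

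1. *There is a subspace $\mathcal N$ such that, for each $j\in\mathcal A(\bar u,\bar v)$, we have $\ker A_j=\mathcal N$, and $\Phi^j$ is twice differentiable near $\bar u$, is 2-regular at $\bar u$ in the direction $\bar v$, and satisfies*
$$(\Phi^j)''(u)-B_j=O(\|u-\bar u\|)\quad\text{as }u\to\bar u. \tag{6}$$
2. *Condition (5) holds.*
3. *As $u\to\bar u$ within some set $K_{\bar\varepsilon,\bar\delta}$ with $\bar\varepsilon,\bar\delta>0$,*
$$\Omega(u)=O(\|u-\bar u\|),\qquad \Pi_{j(u)}\Omega(u)=O\bigl(\|u_1-\bar u_1\|+\|u-\bar u\|^2\bigr), \tag{7}$$
$$\omega(u)=O(\|u-\bar u\|^2),\qquad \Pi_{j(u)}\omega(u)=O\bigl(\|u-\bar u\|\,\|u_1-\bar u_1\|+\|u-\bar u\|^3\bigr). \tag{8}$$

*Then, given $\hat\varepsilon,\hat\delta>0$, one can find $\varepsilon,\delta>0$ with the following properties. Each $u^0\in K_{\varepsilon,\delta}$ determines exactly one sequence $\{u^k\}$ satisfying (3). This sequence stays in $K_{\hat\varepsilon,\hat\delta}$, it has $u_2^k\ne\bar u_2$ for all $k$, the norms $\|u^k-\bar u\|$ decrease monotonically to zero, and*

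$$\frac{\|u_1^{k+1}-\bar u_1\|}{\|u_2^{k+1}-\bar u_2\|}=O(\|u^k-\bar u\|),\qquad \lim_{k\to\infty}\frac{\|u_2^{k+1}-\bar u_2\|}{\|u_2^k-\bar u_2\|}=\frac12. \tag{9}$$

*Moreover, for some nonzero $d\in\mathcal N$ depending on $u^0$,*

$$u^k=\bar u+2^{-k}d+O(4^{-k}). \tag{10}$$

*Proof* We may assume that $\bar u=0$. By Proposition 1, $\mathcal A(\bar u,\bar v)$ is nonempty, so $\bar v\in\mathcal N$. Hence, for $\rho\le1/4$ and $(t,z)\in T_\rho$,

$$\|z_1\|\le\|z-\bar v\|\le\rho,\qquad \tfrac34\le\|z_2\|\le\|z\|\le\tfrac54,\qquad tz\in K_{2\rho,2\rho}. \tag{11}$$

Take $\rho\le1/4$ so small that Proposition 1 applies, $K_{2\rho,2\rho}\subset K_{\hat\varepsilon,\hat\delta}$, and (6)–(8) can be used at the points $tz$ with $(t,z)\in T_\rho$.

*A single step.* Let $(t,z)\in T_\rho$ and $u=tz$. Then $j:=j(u)\in\mathcal A(\bar u,\bar v)$, and we drop this index from $A_j$, $B_j$, $\Pi_j$, and $L_j$. As there are finitely many indices, the constants in the $O$-terms below can be taken independent of $j$, $t$, and $z$. They remain valid if $\rho$ is decreased.

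By (6) and the mean value theorem, $(\Phi^j)'(x)=A+B[x]+O(\|x\|^2)$. Using this at $x=u$, and integrating it along $[0,u]$, we obtain

$$G(u)=A+tB[z]+O(t^2),\qquad \Phi(u)=tAz+\tfrac12t^2B[z,z]+O(t^3). \tag{12}$$

Put $M:=G(u)+\Omega(u)$, and write the unknown next iterate as $\frac t2z^+$. Then (3) is equivalent to $M(z^+-z)=Mz-2\Phi(u)/t+2\omega(u)/t$. When (12) is substituted on the right, the terms containing $B$ cancel, leaving

$$M(z^+-z)=-Az+\Omega(u)z+2\omega(u)/t+O(t^2). \tag{13}$$

Multiply (13) by the nonsingular matrix $S:=\mathcal I+\Pi/t$, and put $s:=\|z_1\|+t\le2\rho$. We have $S=O(1/t)$, $SA=A$, and $Az=Az_1=O(s)$. Conditions (7) and (8) give $S\Omega(u)=O(s)$ and $S\omega(u)/t=O(s)$. Therefore

$$SM=A+\Pi B[z]+O(s)=L+O(\rho),\qquad SM(z^+-z)=O(s).$$

Since $L$ is nonsingular, we can fix $\rho$ so small that $SM$ has a uniformly bounded inverse. Then $z^+$ exists, is unique, and satisfies $z^+-z=O(s)$.

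Now return to (13). Its left side is $A(z^+-z)+O(t)$, and its right side is $-Az+O(t)$. Thus $Az^+=O(t)$, and $z_1^+=O(t)$ because $A$ is injective on $\mathcal N^\perp$. We have found $C>0$ such that, for all $(t,z)\in T_\rho$,

$$\|z^+-z\|\le C(\|z_1\|+t),\qquad \|z_1^+\|\le Ct. \tag{14}$$

*Summation.* Set $\varepsilon:=\delta:=\rho/(1+3C+2C^2)$. For $u^0\in K_{\varepsilon,\delta}$, write

$$t_k:=2^{-k}\|u^0\|,\qquad u^k=t_kz^k.$$

Then $\sum_k t_k\le2\varepsilon$ and $\|z_1^0\|\le\|z^0-\bar v\|\le\varepsilon$. In particular, $(t_0,z^0)\in T_\rho$.

Suppose that $u^0,\dots,u^k$ are defined and $(t_i,z^i)\in T_\rho$ for $i\le k$. Then $u^{k+1}$ is uniquely defined. By (14), $\|z_1^i\|\le Ct_{i-1}$ for $1\le i\le k$, and

$$\|z^{k+1}-\bar v\|\le\varepsilon+C\sum_{i=0}^k\bigl(\|z_1^i\|+t_i\bigr)\le\varepsilon+C(\varepsilon+2C\varepsilon+2\varepsilon)=\rho.$$

By induction, the whole sequence is uniquely defined, and $(t_k,z^k)\in T_\rho$ for all $k$.

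*Conclusions.* From (11) we get $u^k\in K_{\hat\varepsilon,\hat\delta}$, $u_2^k\ne0$, and $\|u^{k+1}\|\le\frac56\|u^k\|$. From (11) and (14),

$$\frac{\|u_1^{k+1}\|}{\|u_2^{k+1}\|}=\frac{\|z_1^{k+1}\|}{\|z_2^{k+1}\|}\le\tfrac43Ct_k\le\tfrac{16}9C\|u^k\|.$$

Finally, (14) gives $z_1^k=O(t_k)$ and $z^{k+1}-z^k=O(t_k)$. Hence $z^k=z^*+O(t_k)$ for some $z^*\in\mathcal N$, and $z^*\ne0$ by (11). This is (10) with $d=t_0z^*$, and the limit in (9) follows from (10). □

Theorem 1 contains all the conclusions of [2, Theorem 1]. In the text preceding that theorem, however, the projector in (7) and (8) is defined as the orthogonal projector onto $\mathcal N$. This is evidently a misprint, since the proof there applies [7], where the projector is onto the orthogonal complement of the range of the Jacobian. The next example shows that the printed definition cannot be kept, even for smooth equations.

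*Example 1* Let $p=2$, $q=1$, $\Phi(x,y)=(y^2,x)$, $\bar u=0$, and $\bar v=(0,1)$. Then $\mathcal N=\operatorname{im}\Phi'(0)=\{0\}\times\mathbb R$. Since $\Phi''(0)[\bar v,\bar v]=(2,0)$, requirements 1 and 2 hold.

Take $\Omega\equiv0$ and $\omega(x,y)=(y^2,0)$. The projection of $\omega$ onto $\mathcal N$ vanishes, so all the printed conditions of [2] are met. But at $u^0=(0,y)$ with $y>0$, the Jacobian is nonsingular and $\Phi(u^0)=\omega(u^0)$. Thus (3) gives $u^k=u^0$ for all $k$, however small $y$ is.

*Remark 1* We impose (7) and (8) only for the selection used at $u$. Theorem 1 therefore also covers the reading of [2] in which they are imposed for all $j\in\mathcal A(\bar u,\bar v)$.

The choice of projector is immaterial for the unperturbed method. It is also immaterial when $\Omega\equiv0$ and $\omega(u)=O(\|u-\bar u\|\,\|\Phi(u)\|)$, the form used in [2, Sect. 3.2] for the Levenberg–Marquardt and LP-Newton methods. Indeed, (12) gives $\Phi(u)=O(\|u_1-\bar u_1\|+\|u-\bar u\|^2)$ on $K_{\rho,\rho}$, so (8) holds with any projector.

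## 3 Constrained case

Suppose now that (1) is to be solved on a closed convex set $U=P\cap Q$, where $P$ is convex and $\bar u\in U$. Let $R_P(\bar u)$ be the cone of vectors $v$ such that $\bar u+tv\in P$ for all small $t>0$.

The following statement corresponds to [2, Theorem 3]. We state the interiority condition in terms of the radial cone, as in [2, Sect. 3.1], and locate the iterates in $K_{\hat\varepsilon,\hat\delta}$, as in Theorem 1. The printed statement has $P$ and $K_{\varepsilon,\delta}$ in these two places.

**Theorem 2** *Let $\Phi$, $\bar u$, $\bar v$, and $G$ satisfy requirements 1 and 2 of Theorem 1, with (6) needed only for $u\in U$. Let $\Omega\equiv0$, $\omega\equiv0$, and $\bar v\in\operatorname{int}R_P(\bar u)$. Assume that, for some $\tilde\varepsilon,\tilde\delta>0$, all $j\in\mathcal A(\bar u,\bar v)$, and all $u\in K_{\tilde\varepsilon,\tilde\delta}\cap U$, every solution $u^+$ of*

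$$\Phi^j(u)+(\Phi^j)'(u)(u^+-u)=0$$

*lies in $Q$. Then the conclusions of Theorem 1 hold for starting points in $K_{\varepsilon,\delta}\cap U$, and all the iterates belong to $U$.*

*Proof* The vector $\bar v$ is interior to the convex hull of finitely many elements of $R_P(\bar u)$. Since $P$ is convex, we can decrease $\rho$ in the proof of Theorem 1 so that $\bar u+tz\in P$ for all $(t,z)\in T_\rho$. We also arrange that $K_{2\rho,2\rho}\subset K_{\tilde\varepsilon,\tilde\delta}$.

The derivation of (14) uses (6) only on the segment $[\bar u,u]$, so it is valid whenever $u\in U$. Add the condition $u^i\in U$ to the induction hypothesis. The induction step gives $(t_{k+1},z^{k+1})\in T_\rho$ as before, whence $u^{k+1}\in P$. The last assumption of the theorem gives $u^{k+1}\in Q$. Thus $u^{k+1}\in U$, and the rest of the proof is unchanged. □
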